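\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\exc}{exc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sD}{\mathsf{D}}

\begin{document}

\title{The Minimal Communication Cost of Statistical Learning: Separation and an Exact Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client trains a model and describes it to a server with which it shares randomness. Sefidgaran, Zaidi and Krasnowski gave a scheme for this task, but no converse. We determine the minimal cost for norm-bounded linear predictors under an unknown data distribution. In dimension $d$ and at norm $B$, it is asymptotically $\frac d2\log(1+\frac{B^2}{d\sigma^2})$, where $\sigma^2$ is the largest variance of Gaussian noise on the linear score that the loss tolerates at the target excess risk. The formula holds for every bounded loss satisfying a mild regularity condition, and it extends to multiclass predictors and networks of fixed width. It comes with a strong converse, valid even if the client knows the data distribution and the server may output any nonlinear predictor. For general learning problems we prove a separation theorem: in expectation, training followed by a quantizer that sees no data is minimax optimal within a factor of two. In the one-shot scenario separation fails, and joint coding can be cheaper by an unbounded factor.
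\end{abstract}

\section{Introduction}
In federated and edge learning, a model is trained on one device and used on another, and the link between them is often the scarce resource. If the two devices share a prior $Q$ and a random seed, a model drawn from a distribution $P$ can be delivered with about $D_{KL}(P\|Q)$ nats \cite{havasi,li}. Sefidgaran, Zaidi and Krasnowski \cite{szk} proposed to judge such schemes by the risk of the delivered model. They pass the trained model $W$ through a quantization rule $P_{\hat W|W}$ and analyze the empirical risk, the generalization error and the rate together, by means of $D_{KL}(P_{\hat W|W}\|Q)$. On this basis they advocate designing training and coding jointly.

These are achievability results, and they leave three questions open. What is the minimal cost? Does a joint design beat training followed by compression? Must more bits be supported by more samples, as the term $\sqrt{D_{KL}/n}$ in their generalization bound suggests? Three lines of earlier work bear on these questions.

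\textit{Quantized estimation:} For squared error and a known source, it is optimal to estimate first and then compress \cite{wolf}. Minimax limits are known for Gaussian means \cite{zhu} and for the parameters of linear models \cite{saha}. Kipnis and Reeves \cite{kipnis} showed that the error of a random spherical code behaves like Gaussian noise. In these works the error criterion is known to the decoder. In learning it depends on the data distribution, which the server does not know.

\textit{Sketching of inner products:} The order of magnitude $d\log(1+B^2/d)$ is familiar from inner product sketches \cite{knr,alon}, and order bounds for distributed linear learning appear in \cite{acharya}. The closest exact result is that of Hadar, Liu, Polyanskiy and Shayevitz \cite{hadar}. They found the optimal constant for estimating a correlation in mean square, in unbounded dimension, even with interaction. A mean square bound does not determine the cost for other losses, such as the classification error.

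\textit{Probabilistic representations:} Random codebooks of hypotheses characterize pure private learning \cite{bns}. For Boolean classes, Feldman and Xiao \cite{feldman} related them to one-way communication through the minimax theorem.

\textbf{Contributions.} Our main result, Theorem~\ref{th:formula}, gives the exact asymptotic cost for models that read their input through a norm-bounded linear map with a fixed number of outputs. It reduces the problem, for every bounded regular loss, to a Gaussian decision problem of fixed dimension. The Gaussian quantizer that attains it is classical \cite{langford,kipnis}. The new part is the converse, which bounds the fraction of learning tasks that any single predictor can serve. Its proof combines a decomposition of measures in the spirit of \cite{montanari,eldan} with a conditional central limit theorem in the spirit of \cite{diaconis,reeves}. Theorem~\ref{th:sep} answers the other two questions in the negative for expected risk, up to a factor of two. Its short proof carries the minimax step of \cite{feldman} over to general losses. Theorem~\ref{th:oneshot} gives a strong converse and shows that joint design does help when high confidence is required.

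\section{Problem setup}
Logarithms are natural, all maps are jointly measurable, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $G$ denotes a standard Gaussian vector or matrix, and $\Phi$ is the standard normal distribution function.

\textbf{Data and risks.} The client holds $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$, where $\mu$ is an arbitrary distribution on $\mathcal Z$. Trained models lie in a set $\Wc$ and delivered models in a set $\hat\Wc$. The loss $\ell(z,w)\in[0,1]$ is defined on both. The case $\hat\Wc\subseteq\Wc$ is that of \cite{szk}. We write $\Lc_\mu(w)$ and $\hat\Lc(S,w)$ for the population and empirical risks, $\gen(S,w)$ for their difference, and
\[
\exc_\mu(\hat w)\coloneqq\Lc_\mu(\hat w)-\inf\nolimits_{w\in\Wc}\Lc_\mu(w).
\]

\textbf{Codebooks and encoders.} Common randomness $\U$, independent of the data, determines a codebook $\tilde W_\U[1],\dots,\tilde W_\U[N]\in\hat\Wc$ with an arbitrary joint law. A randomized encoder that sees $\U$ sends $K\in[N]$, at a cost of $\log N$ nats, and the server outputs $\hat W=\tilde W_\U[K]$. The encoder is \emph{joint} if it also sees $S$, and \emph{informed} if it is told $\mu$. It is \emph{data-free} if, besides $\U$, it sees only a model $w\in\Wc$. A data-free code has \emph{distortion} at most $\epsilon$ if
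\begin{equation}
\E[\ell(z,\hat W)]\le\ell(z,w)+\epsilon\quad\text{for all }w\in\Wc,\ z\in\mathcal Z. \label{eq:dist}
\end{equation}

\textbf{Minimax quantities.} Let $\sE(n,N)$ be the infimum of $\sup_\mu\E[\exc_\mu(\hat W)]$ over codebooks and joint encoders. Let $\sE(\infty,N)$ be the same infimum for informed encoders, and $\sE(n)$ the same infimum over randomized learning algorithms with values in $\Wc$ and no communication constraint. Let $\sD(N)$ be the infimum of the distortions of data-free codes. An informed encoder can simulate $S$, or encode a nearly optimal $w$. Hence
\begin{equation}
\sE(\infty,N)\le\min\{\sE(n,N),\sD(N)\}. \label{eq:trivial}
\end{equation}

\textbf{Models with a linear first layer.} Here $z=(x,y)$ with $x\in\R^d$ and $\|x\|\le1$, and
\[
\Wc=\{w\in\R^{k\times d}:\|w\|\le B\},\quad \ell(z,w)=\lambda_0(wx,y).
\]
The set $\hat\Wc$ consists of \emph{all} predictors $f\colon\R^d\to\mathcal O$, where $\mathcal O$ is a compact metric space, and $\ell(z,f)=\lambda(f(x),y)$. Both $\lambda$ and $\lambda_0$ take values in $[0,1]$. We assume that
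\begin{itemize}
\item[\textbf{a)}] $\lambda(\cdot,y)$ is lower semicontinuous for every $y$;
\item[\textbf{b)}] for all $t\in\R^k$, $y$ and $\alpha>0$, there is a nonempty open set within distance $\alpha$ of $t$ on which $\lambda_0(\cdot,y)\le\lambda_0(t,y)+\alpha$.
\end{itemize}
One example is $\lambda_0(t,y)=\lambda(g(t),y)$ with a continuous loss $\lambda$ and a continuous head $g$. Another is \emph{margin classification}, where $k=1$, $y\in\mathcal O=\{\pm1\}$, $\lambda(a,y)=\mathbf 1\{a\ne y\}$ and $\lambda_0(t,y)=\mathbf 1\{yt<1\}$. We fix $k,\lambda,\lambda_0$ and let $B\to\infty$ with
\begin{equation}
\frac d{B^2}\to\beta\in(0,\infty],\qquad\frac{\log N}{B^2}\to r\in(0,\infty). \label{eq:regime}
\end{equation}
Finite $\beta$ means a constant number of bits per weight, and $\beta=\infty$ is the dimension-free regime of kernel methods.

\textbf{The Gaussian problem.} For a $k\times k$ matrix $J\succeq0$, put
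\[
C_\beta(J)\coloneqq\tfrac\beta2\log\det(I+J/\beta),\qquad C_\infty(J)\coloneqq\tfrac12\tr J,
\]
and let $\Jc_\beta(r)$ be the compact set $\{J\succeq0:C_\beta(J)\le r\}$. A \emph{strategy} picks a possibly random $J\in\Jc_\beta(r)$, observes $V=J^{1/2}t+G$ for an unknown $t\in\R^k$, and outputs a randomized prediction $a\in\mathcal O$ based on $(J,V)$. Its \emph{regret} at $(t,y)$ is $\E[\lambda(a,y)]-\lambda_0(t,y)$. Define
\[
\Delta_\beta(r)\coloneqq\inf_{\text{strategies}}\ \sup_{t,y}\ \big\{\E[\lambda(a,y)]-\lambda_0(t,y)\big\}.
\]

\section{In-expectation performance}
We begin with general learning problems. The assumption of the next theorem serves only to make encoders measurable. It holds for countable $\Wc$ and for the Lipschitz losses of \cite{szk}.

\begin{theorem}\label{th:sep}
Suppose that, for every $\eta>0$, $\Wc$ splits into countably many measurable cells within each of which $\sup_z|\ell(z,w)-\ell(z,w')|\le\eta$.

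\textbf{i. [Separation]} For every $N$, $\sD(N)=\sE(\infty,N)$.

\textbf{ii. [Samples and bits]} If $\hat\Wc\subseteq\Wc$, then for all $n$ and $N$,
\[
\max\{\sE(n),\sD(N)\}\le\sE(n,N)\le\sE(n)+\sD(N).
\]
The upper bound is obtained by training and then applying a data-free code.

\textbf{iii. [Necessity of the divergence]} Suppose that a joint scheme uses prefix-free messages and has, for every $\mu$, expected length at most $R$ nats and expected excess risk at most $\epsilon$. Then for every $\eta>0$ there are a prior $Q$ and a rule $P_{\hat W|W}$ of distortion at most $\epsilon+\eta$ such that $D_{KL}(P_{\hat W|W=w}\|Q)\le R$ for all $w$.
\end{theorem}

The proof is in Section~\ref{pr:sep}. We comment on three points. First, a rule as in part iii can be simulated with $R+\log(R+1)+O(1)$ nats on average \cite{li}. Thus the architecture of \cite{szk}, with a prior and a rule that ignores $P_{W|S}$, loses only a logarithmic number of bits.

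Second, by \eqref{eq:dist}, a data-free code raises the empirical and population risks of any trained model $W$ by at most $\epsilon$ on average. If $\hat\Wc\subseteq\Wc$ and $W$ minimizes the empirical risk within $\alpha$, it follows that
\[
\E[\gen(S,\hat W)\mid S,W]\le\gen(S,W)+\alpha+\epsilon.
\]
No term grows with the rate, so more bits need no more samples.

Third, it matters that $\mu$ is unrestricted. Let $z=(u,x)\in\{0,1\}^M\times[M]$, $\Wc=\hat\Wc=\{0,1\}^M$ and $\ell(z,w)=\mathbf 1\{w_x\ne u_x\}$. Allow only distributions under which $u$ is constant and $x$ takes at most $s$ values. One sample reveals a perfect model, and an informed encoder with $t2^s$ uniform codewords has risk at most $e^{-t}$. Now draw $u$ uniformly, let $x$ be uniform on a random set of size $s$, and take $n\le s/2$. With probability at least $1/2$ the test input is unseen, and it is then uniform over the unseen positions. For fixed $N$ and $M\to\infty$, all codewords differ from $u$ in about half of these positions, so every joint scheme has risk at least $1/4-o(1)$.

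Our main result evaluates the cost.

\begin{theorem}\label{th:formula}
Consider models with a linear first layer, in the regime \eqref{eq:regime}.

\textbf{i. [Achievability]} Data-free codes with Gaussian codebooks give $\limsup\sD(N)\le\Delta_\beta(r)$.

\textbf{ii. [Converse]} $\liminf\sE(\infty,N)\ge\Delta_\beta(r)$.

\textbf{iii. [Minimal cost]} Both $\sD(N)$ and $\sE(\infty,N)$ converge to $\Delta_\beta(r)$. So does $\sE(n,N)$ if $n/B^2\to\infty$.
\end{theorem}

The proof is in Section~\ref{pr:formula}. First, let $k=1$. The largest admissible $J=1/\sigma^2$ is then best, because smaller values can be simulated by adding noise. The theorem says that a message of
\begin{equation}
\log N=(1+o(1))\,\frac d2\log\Big(1+\frac{B^2}{d\sigma^2}\Big) \label{eq:shannon}
\end{equation}
nats is worth exactly as much as seeing the score $wx$ in $\mathcal N(0,\sigma^2)$ noise, whatever the loss.

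Second, for margin classification $\Delta_\beta(r)=\Phi(-1/\sigma)$. The sign rule attains this value, and the uniform prior on $(t,y)=\pm(1,1)$ shows that no rule does better. Write $\gamma=1/B$ for the margin. The minimal cost of an error within $\epsilon\in(0,1/2)$ of the best margin error is therefore
\[
(1+o(1))\,\frac d2\log\Big(1+\frac{\Phi^{-1}(\epsilon)^2}{\gamma^2d}\Big).
\]

Third, \eqref{eq:shannon} differs from the cost of reproducing the weights. A guarantee through a Lipschitz constant and $\|W-\hat W\|$, as in \cite{szk}, needs $\|W-\hat W\|=O(1)$. By volume this costs $d\log B-O(d)$ nats, which is larger by an unbounded factor. In the other direction, the classical rate $\frac d2\log^+(B^2/(d\sigma^2))$ is too small. It is attained by shrinking the weights, which fails when the inputs are correlated with them.

Finally, the head may be trained too. Suppose $\lambda_0$ ranges over a family that is totally bounded in the supremum norm. An example is a fixed $\tanh$ architecture with $k$ first-layer units, a Lipschitz loss, and its other weights in a compact set. Then the limit is the supremum of $\Delta_\beta(r)$ over the family. Indeed, the converse applies to each member, and the client can name a member of a finite net with $O(1)$ nats. The theorem does not cover growing $k$ or the exact value for $n$ of order $B^2$, and its encoder takes exponential time.

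\section{One-shot performance}
We now ask that the model actually delivered be good, with high probability.

\begin{theorem}\label{th:oneshot}
In the setting of Theorem~\ref{th:formula}, write $\Delta=\Delta_\beta(r)$ and fix $\eta>0$.

\textbf{i. [Joint coding]} If $n/B^2\to\infty$, there are joint schemes with $\sup_\mu\Prb(\exc_\mu(\hat W)>\Delta+\eta)\to0$.

\textbf{ii. [Strong converse]} There is $c>0$ such that, for large $B$, every joint or informed scheme has a $\mu$ with
\[
\Prb\big(\exc_\mu(\hat W)\le\Delta-\eta\big)\le e^{-cB^2}.
\]

\textbf{iii. [Failure of separation]} Consider margin classification and $0<\delta<\epsilon<1/2$. Suppose that data-free codes satisfy $\Prb(\Lc_\mu(\hat W)>\Lc_\mu(w)+\epsilon)\le\delta$ for all $w$ and $\mu$. Then $r\ge C_\beta(\Phi^{-1}(\delta)^2)$.

\textbf{iv. [Gaussian channel]} Let $k=1$ and $\beta<\infty$. Replace the index $K$ by a transmission $Y=X+G\in\R^d$ with $\|X\|^2\le dP$, and put $r=\frac\beta2\log(1+P)$. Every scheme satisfies $\inf_\mu\Prb(\exc_\mu(\hat W)\le\Delta-\eta)\to0$, whereas sending $X=\sqrt{dP}\,w/B$ uncoded has distortion at most $\Delta+o(1)$.
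\end{theorem}

The proof is in Section~\ref{pr:oneshot}. By part i, joint coding reaches excess classification error $\epsilon$ with confidence tending to one at any $r>C_\beta(\Phi^{-1}(\epsilon)^2)$. By part iii, data-free coding is more expensive by a factor that is unbounded as $\delta\to0$, and of order $\log(1/\delta)$ when $\beta=\infty$. Part iv is a counterpart for learning of Goblick's theorem \cite{goblick}: for expected excess risk, analog transmission of the weights is asymptotically optimal for all these losses at once.

\section{Proof of Theorem~\ref{th:sep}}\label{pr:sep}
We use the following form of the minimax theorem \cite{fan}.

\textbf{(M)} Let $F_i$ be real-valued, affine, lower semicontinuous functions on a compact convex set $\mathcal C$ in a Hausdorff topological vector space. If every finite convex combination of the $F_i$ is at most $\epsilon$ somewhere on $\mathcal C$, then some point of $\mathcal C$ satisfies $F_i\le\epsilon$ for all $i$.

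\begin{IEEEproof}
\textbf{Part i.} Fix a codebook with which informed encoders achieve expected excess risk at most $\epsilon$ for all $\mu$. The conditional laws of $K$ given $\U$ form the set
\[
\mathcal C=\Big\{p\in L^2(P_\U)^N:\ p_j\ge0,\ \sum\nolimits_jp_j=1\Big\},
\]
which is convex and weakly compact. For fixed $w$, the functions
\[
F_z(p)=\E\sum\nolimits_jp_j(\U)\,\ell(z,\tilde W_\U[j])-\ell(z,w)
\]
are affine and weakly continuous. A finite convex combination of them equals $\E[\Lc_\mu(\hat W)]-\Lc_\mu(w)$ for a finitely supported $\mu$. The informed encoder for $\mu$ makes it at most $\epsilon$. By (M), some $p$ satisfies $F_z(p)\le\epsilon$ for all $z$. Do this for one $w$ in each cell, and use that encoder throughout the cell. Then $\sD(N)\le\epsilon+\eta$. Together with \eqref{eq:trivial}, this proves the claim.

\textbf{Part ii.} A joint scheme is a randomized learning algorithm with values in $\Wc$, so $\sE(n,N)\ge\sE(n)$. Part i and \eqref{eq:trivial} give $\sE(n,N)\ge\sD(N)$. For the upper bound, encode the output $W$ of a nearly minimax algorithm by a data-free code, and integrate \eqref{eq:dist} over $z\sim\mu$ and over $W$.

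\textbf{Part iii.} By Kraft's inequality, there is a distribution $q_\U$ on messages such that $\log(1/q_\U(K))$ is at most the length of $K$. Let $Q$ be the law of the server's output when $K\sim q_\U$, and let $P_\mu$ be its law when the scheme runs under $\mu$. By data processing,
\[
D_{KL}(P_\mu\|Q)\le\E\log\frac{P(K\mid\U)}{q_\U(K)}\le R.
\]
The densities of the laws $P$ with $D_{KL}(P\|Q)\le R$ form a convex, closed and uniformly integrable subset of $L^1(Q)$. This set is weakly compact by the Dunford--Pettis theorem. Repeat part i on it, with $F_z(P)=\E_P[\ell(z,\hat W)]-\ell(z,w)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:formula}}\label{pr:formula}
We need two facts about the Gaussian problem, proved in the appendix.

\begin{lemma}\label{lem:gauss}
The function $\Delta_\beta$ is continuous on $(0,\infty)$. For every $\epsilon<\Delta_\beta(r)$, there is a finitely supported prior on $(t,y)$ under which every strategy has average regret greater than $\epsilon$.
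\end{lemma}

The converse rests on the following bound.

\begin{proposition}\label{prop:volume}
Let $d/B^2\to\beta\in(0,\infty]$, $r>0$, $\Delta=\Delta_\beta(r)$ and $\eta>0$. There is $c>0$ with the following property. For all large $B$ there are a probability measure $\nu$ on $\Wc$ and data distributions $\mu_w$ such that, for every predictor $f$, the set
\[
\mathcal G_f\coloneqq\{w:\Lc_{\mu_w}(f)\le\Lc_{\mu_w}(w)+\Delta-\eta\}
\]
satisfies $\nu(\mathcal G_f)\le e^{-(r+2c)B^2}$.
\end{proposition}

The idea is to cut a large set $\mathcal G_f$ into a few cells without a dominant direction. Within a cell, the input $x$ carries no more information about the score $wx$ than one Gaussian observation. The volume of the cell limits the precision of that observation.

\begin{IEEEproof}
All error terms below are uniform in $f$.

\textbf{Step 1: Reduction to finite $\beta$.} By continuity, choose $c>0$ with $\Delta_\beta(r+5c)\ge\Delta-\eta/4$. If $\beta=\infty$, pick a finite $\beta'$ with $\frac{\beta'}2(e^{2(r+4c)/\beta'}-1)\le r+5c$. Since $\det(I+J/\beta')\ge1+\tr J/\beta'$, we have $\Jc_{\beta'}(r+4c)\subseteq\Jc_\infty(r+5c)$. We then use only the first $\lfloor\beta'B^2\rfloor$ coordinates. So, keeping the number $\Delta$ unchanged, we may assume that $\beta<\infty$ and
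\[
\Delta_\beta(r+4c)\ge\Delta-\eta/4.
\]
Write $\Jc=\Jc_\beta(r+4c)$.

\textbf{Step 2: The tasks.} Lemma~\ref{lem:gauss} gives finitely many points $(t_j,y_j)$ and weights $\pi_j$ under which every strategy on $\Jc$ has average regret at least $\Delta-\eta/2$. Let $p_j$ be a smooth probability density with compact support in the open set that assumption b) provides for $(t_j,y_j)$ and a small $\alpha$. Moving $t$ by at most $\alpha$ changes the law of $V$ by at most $\alpha\|J\|^{1/2}$ in total variation, and $\Jc$ is bounded. Hence, for small $\alpha$, under the prior $\Pi=\sum_j\pi_j\,p_j\otimes\delta_{y_j}$ every strategy on $\Jc$ satisfies
\begin{equation}
\E[\lambda(a,y)]\ge\bar\lambda_0+\Delta-\tfrac34\eta,\qquad\bar\lambda_0\coloneqq\E_\Pi[\lambda_0]. \label{eq:bayes}
\end{equation}

Let $\nu$ be the uniform measure on $\{w:ww^\top=B^2I\}$. Put $d'=d+d^{2/3}$ and $b^2=B^2/d'\to1/\beta$. Under $x\sim\Gamma\coloneqq\mathcal N(0,I/d')$, the score $wx$ has the density $\phi_b$ of $\mathcal N(0,b^2I)$. Set
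\[
h_j=\pi_jp_j/\phi_b,\qquad\mu_w=\sum\nolimits_jh_j(wx)\,\Gamma(\mathrm dx)\otimes\delta_{y_j}.
\]
Under $\mu_w$ the pair $(wx,y)$ has law $\Pi$, so $\Lc_{\mu_w}(w)=\bar\lambda_0$. The $h_j$ are smooth, with fixed compact supports and with derivatives of each order bounded uniformly in $B$. Thus they are uniformly bounded, and
\begin{equation}
h_j(t)=\int\hat h_j(\xi)e^{i\langle\xi,t\rangle}\mathrm d\xi,\quad\int\|\xi\||\hat h_j(\xi)|\,\mathrm d\xi=O(1). \label{eq:fourier}
\end{equation}
To respect the constraint on inputs, replace $x$ by $0$ when $\|x\|>1$. Chebyshev's inequality gives $\Gamma(\|x\|>1)\to0$, so this changes all risks by $o(1)$ uniformly. We compute without this replacement.

Suppose now, for a contradiction, that $\nu(\mathcal G_f)>e^{-(r+2c)B^2}$. Draw $w$ from $\nu$ conditioned on $\mathcal G_f$.

\textbf{Step 3: Removing dominant directions.} We refine the trivial partition of $\mathcal G_f$ repeatedly. In a cell, let $m$ and $\Sigma$ be the conditional mean and covariance of $w$, viewed as a vector in $\R^{kd}$. Let $v$ be a unit top eigenvector of $\Sigma$, and split the cell according to $\lfloor\langle w,v\rangle\rfloor$. This creates at most $2\sqrt kB+2$ pieces, in each of which $\langle w,v\rangle$ has variance at most $1$. If $m'$ is the new conditional mean, the law of total variance gives
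\[
\E\|m'\|_F^2-\E\|m\|_F^2\ge\E\langle m'-m,v\rangle^2\ge\E\|\Sigma\|-1.
\]
Since $\|m\|_F^2\le kB^2$, after at most $B$ refinements we reach a partition with
\begin{equation}
\E\|\Sigma\|\le kB+1. \label{eq:pin}
\end{equation}
It has at most $(2\sqrt kB+2)^B=e^{o(B^2)}$ cells. Call a cell \emph{large} if its $\nu$-measure is at least $e^{-(r+3c)B^2}$. The other cells have total conditional probability at most $e^{o(B^2)-cB^2}=o(1)$.

\textbf{Step 4: The mean of a large cell.} Fix a large cell, and write $\E_w$ for the expectation in it. Put $\Xi=mm^\top/B^2$. Let $H\in\R^{d\times k}$ have orthonormal columns whose span contains the rows of $m$. Under $\nu$, the matrix $\Theta=wH/B$ is distributed as a $k\times k$ corner of a Haar orthogonal matrix. Its density on $\mathbb B=\{\|\Theta\|<1\}$ is $c_de^{-\kappa\psi(\Theta)}$, where $c_d$ normalizes and \cite[Ch.~7]{eaton}
\[
\kappa=\tfrac12(d-2k-1),\qquad\psi(\Theta)=-\log\det(I-\Theta\Theta^\top).
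\]
On $d^{-1/2}\mathbb B$ we have $\kappa\psi\le k$. Therefore
\[
\E_\nu e^{\kappa\psi(\Theta)}=c_d\operatorname{vol}(\mathbb B)\le e^kd^{k^2/2}.
\]
The function $\psi$ is convex, since it equals $-\log\det\left(\begin{smallmatrix}I&\Theta\\\Theta^\top&I\end{smallmatrix}\right)$. Two applications of Jensen's inequality give
\begin{align*}
-\kappa\log\det(I-\Xi)&=\kappa\,\psi(\E_w\Theta)\le\log\E_we^{\kappa\psi(\Theta)}\\
&\le(r+3c)B^2+O(\log d).
\end{align*}
Define $J=b^{-2}\Xi(I-\Xi)^{-1}$, so that $I+b^2J=(I-\Xi)^{-1}$. The last display says that $C_{1/b^2}(J)\le r+3c+o(1)$. In particular $J$ is bounded. Since $1/b^2\to\beta$, for large $B$ every large cell has $J\in\Jc$.

\textbf{Step 5: A conditional central limit theorem.} In the same cell, let $x\sim\Gamma$ and $G\in\R^k$ be independent, and put
\[
T=mx+b(I-\Xi)^{1/2}G\ \sim\ \mathcal N(0,b^2I).
\]
We compare the laws of $wx$ and $T$ given $x$. Fix $\xi\in\R^k$. Let $u=w^\top\xi$, let $u'$ be an independent copy in the cell, and let $\bar u=m^\top\xi$. Note that $\|u\|^2=B^2\|\xi\|^2$. With $F(s)=\exp((s-B^2\|\xi\|^2)/d')$, expanding the square and integrating over $x$ gives
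\begin{align*}
&\E_x\big|\E_we^{i\langle\xi,wx\rangle}-\E_Ge^{i\langle\xi,T\rangle}\big|^2\\
&\quad=\E F(\langle u,u'\rangle)-2\E F(\langle u,\bar u\rangle)+F(\|\bar u\|^2)\\
&\quad\stackrel{(a)}\le\E F(\langle u,u'\rangle)-F(\|\bar u\|^2)\\
&\quad\stackrel{(b)}\le\sqrt{\operatorname{Var}\langle u,u'\rangle}\,/d'.
\end{align*}
Here $(a)$ is Jensen's inequality. Step $(b)$ holds because $\E\langle u,u'\rangle=\|\bar u\|^2$ and $F$ is $1/d'$-Lipschitz on $(-\infty,B^2\|\xi\|^2]$. The covariance $\Sigma_u$ of $u$ satisfies $\|\Sigma_u\|\le\|\xi\|^2\|\Sigma\|$ and $\tr\Sigma_u+\|\bar u\|^2=B^2\|\xi\|^2$. Hence
\[
\operatorname{Var}\langle u,u'\rangle=\tr\Sigma_u^2+2\bar u^\top\Sigma_u\bar u\le2B^2\|\xi\|^4\|\Sigma\|.
\]
Put $\theta^2=B\sqrt{2\|\Sigma\|}/d'$. By \eqref{eq:fourier} and the Cauchy--Schwarz inequality, $\E_x|\E_wh_j(wx)-\E_Gh_j(T)|=O(\theta)$. Since $\lambda\in[0,1]$,
\begin{equation}
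\E_w\Lc_{\mu_w}(f)\ge\sum\nolimits_j\E\big[h_j(T)\lambda(f(x),y_j)\big]-O(\theta). \label{eq:clt}
\end{equation}

\textbf{Step 6: The predictor is a strategy.} The sum in \eqref{eq:clt} is the expected loss of $f(x)$ when $(T,y)\sim\Pi$ and $x$ is drawn from its Gaussian conditional law given $T$. Under that law, given $T=t$,
\[
mx\sim\mathcal N\big(\Xi t,\ b^2\Xi(I-\Xi)\big).
\]
This is the law of $b(\Xi(I-\Xi))^{1/2}V$ with $V=J^{1/2}t+G$. The component of $x$ in the row space of $m$ is determined by $mx$. The orthogonal component is independent of $(mx,T)$. So $x$, and then $f(x)$, can be simulated from $V$ without knowing $t$. This is a strategy with $J\in\Jc$. By \eqref{eq:bayes}, the sum in \eqref{eq:clt} is at least $\bar\lambda_0+\Delta-\frac34\eta$.

By \eqref{eq:pin}, the average of $\theta^2$ over the cells is $O(B^{-1/2})$. Thus the average of $\Lc_{\mu_w}(f)-\Lc_{\mu_w}(w)$ over $\mathcal G_f$ is at least $\Delta-\frac34\eta-o(1)$. For large $B$ this contradicts the definition of $\mathcal G_f$.
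\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:formula}]
\textbf{Part i.} Fix $0<r_0<r_1<r$ and a strategy on $\Jc_\beta(r_0)$. Draw its matrix $J$ from the common randomness and condition on it. Let $P_w$ be the law of $Y=J^{1/2}w+G\in\R^{k\times d}$. Put $A=(I+B^2J/d)^{-1}$, and let $Q$ have independent $\mathcal N(0,A^{-1})$ columns. The ratio $\rho=\mathrm dP_w/\mathrm dQ$ satisfies
\[
\log\rho(Y)=-\tfrac d2\log\det A-\tfrac12\|G\|_F^2+\tfrac12\tr(Y^\top AY).
\]
Using $ww^\top\preceq B^2I$ and $(I-A)^2\preceq I-A\preceq B^2J/d$, we obtain
\begin{equation}
\begin{aligned}
\E\log\rho&\le\tfrac d2\log\det(I+B^2J/d),\\
\operatorname{Var}\log\rho&=\tfrac d2\|I-A\|_F^2+\|AJ^{1/2}w\|_F^2\le2B^2\tr J.
\end{aligned}\label{eq:llr}
\end{equation}
The mean is at most $(r_0+o(1))B^2$. With $\Lambda=e^{r_1B^2}$, Chebyshev's inequality gives $\tau\coloneqq P_w(\rho>\Lambda)\to0$, uniformly in $w$ and $J$.

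Draw $Y_1,\dots,Y_N$ independently from $Q$. The encoder accepts each $Y_j$ with probability $\min\{1,\rho(Y_j)/\Lambda\}$ and sends the first accepted index, or $1$ if there is none. Each word is accepted with probability at least $(1-\tau)/\Lambda$. An accepted word has law proportional to $\min\{\rho,\Lambda\}Q$. So the law of $Y_K$ is within $\tau+e^{-N(1-\tau)/\Lambda}=o(1)$ of $P_w$ in total variation.

The predictor attached to $Y_j$ applies the strategy to
\[
V=Y_jx+\sqrt{1-\|x\|^2}\,G',
\]
where the standard Gaussian $G'\in\R^k$ and the strategy's own randomness are part of $\U$. If $Y_j\sim P_w$, then $V\sim\mathcal N(J^{1/2}wx,I)$. Hence the distortion is at most the worst-case regret of the strategy plus $o(1)$. Optimize the strategy, let $r_0\uparrow r$, and use Lemma~\ref{lem:gauss}.

\textbf{Part ii.} Write $\Delta=\Delta_\beta(r)$ and fix $\eta>0$. If $\exc_{\mu_w}(f)\le\Delta-\eta$, then $w\in\mathcal G_f$. By Proposition~\ref{prop:volume} and a union bound, for any codebook and large $B$,
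\[
\int\Prb\big(\exists j:w\in\mathcal G_{\tilde W_\U[j]}\big)\,\nu(\mathrm dw)\le Ne^{-(r+2c)B^2}\le e^{-cB^2}.
\]
So there is a $w$ such that, whatever the encoder,
\begin{equation}
\Prb\big(\exc_{\mu_w}(\hat W)\le\Delta-\eta\big)\le e^{-cB^2}. \label{eq:strong}
\end{equation}
Since the excess risk is at least $-1$, we get $\sE(\infty,N)\ge\Delta-\eta-o(1)$.

\textbf{Part iii.} The first claim follows from parts i and ii and \eqref{eq:trivial}. For the second, let the joint encoder send the codeword of least empirical risk. By Hoeffding's maximal inequality, its expected risk exceeds that of the best codeword by at most $\sqrt{\log N/(2n)}$. Hence $0\le\sE(n,N)-\sE(\infty,N)\to0$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:oneshot}}\label{pr:oneshot}
\begin{IEEEproof}
\textbf{Part i.} By Theorem~\ref{th:formula} and Lemma~\ref{lem:gauss}, there is $r_0<r$ such that, for large $B$, some data-free code with $N_0=\lfloor e^{r_0B^2}\rfloor$ words has distortion at most $\Delta+2\eta/5$. Fix $\mu$ and encode a model whose excess risk is at most $\eta/5$. The risk of the output lies in $[0,1]$. By Markov's inequality, it exceeds its mean by more than $\eta/5$ with probability at most $1/(1+\eta/5)$.

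Now take the union of $\lfloor N/N_0\rfloor\to\infty$ independent copies of this codebook. With probability tending to one, uniformly in $\mu$, it contains a word of excess risk at most $\Delta+4\eta/5$. The joint encoder sends the word of least empirical risk. By Hoeffding's inequality this loses at most $\eta/5$, except with probability $2Ne^{-n\eta^2/50}\to0$.

\textbf{Part ii.} This is \eqref{eq:strong}.

\textbf{Part iii.} Let $\mu$ be a point mass at $z$. If $\ell(z,w)=0$, the assumption says that $\hat W$ misclassifies $z$ with probability at most $\delta$. If $\ell(z,w)=1$, the loss cannot increase. So the distortion is at most $\delta$. Theorem~\ref{th:formula} then gives $\Phi(-1/\sigma)\le\delta$, where $r=C_\beta(1/\sigma^2)$. This is the claim.

\textbf{Part iv.} Let $Q=\mathcal N(0,(1+P)I)$ and take $c$ from Proposition~\ref{prop:volume}. Apply \eqref{eq:llr} with $J=1$, with $X$ in place of $w$, and with $dP$ in place of $B^2$. It shows that the density of $Y$ given $X$, relative to $Q$, is at most $e^{(r+c)B^2}$ with probability $1-o(1)$, uniformly over admissible inputs. Let $f_{Y,\U}$ be the server's output, and let $Y'\sim Q$ be independent of $\U$. When the scheme runs under $\mu_w$,
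\[
\Prb(w\in\mathcal G_{f_{Y,\U}})\le o(1)+e^{(r+c)B^2}\,\Prb(w\in\mathcal G_{f_{Y',\U}}).
\]
The $\nu$-average of the right side is at most $o(1)+e^{-cB^2}$, which proves the converse.

Uncoded transmission delivers $Y=J^{1/2}w+G$ with $J=dP/B^2\to\beta P$, and $C_\beta(\beta P)=r$. The server forms $V$ as in the proof of Theorem~\ref{th:formula} and multiplies it by $\sqrt{\beta P/J}$. The result is within $o(1)$ in total variation of $\mathcal N(\sqrt{\beta P}\,wx,1)$, uniformly in $w$ and $x$. Applying nearly optimal strategies completes the proof.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:gauss}}
\textbf{Continuity.} The function $\Delta_\beta$ is nonincreasing. Fix $\bar r>0$ and $\alpha\in(0,1]$. For $0\le s\le s_0$,
\[
\log(1+s)-\log\Big(1+\frac s{1+\alpha}\Big)\ge\frac{\alpha\log(1+s)}{2(1+s_0)}.
\]
Apply this to the eigenvalues of $J/\beta$. It gives a constant $c_0\in(0,1/2]$, independent of $\alpha$, such that
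\[
C_\beta\big(J/(1+\alpha)\big)\le(1-c_0\alpha)\,C_\beta(J)\quad\text{on }\Jc_\beta(\bar r).
\]
For $\beta=\infty$ the same holds with $c_0=1/2$. Given a strategy on $\Jc_\beta(r)$ with $r\le\bar r$, use $J/(1+\alpha)$ in place of $J$ and multiply the observation by $\sqrt{1+\alpha}$. This yields $J^{1/2}t+\sqrt{1+\alpha}\,G$. Hence $\Delta_\beta((1-c_0\alpha)r)-\Delta_\beta(r)$ is at most the total variation distance between $\mathcal N(0,(1+\alpha)I_k)$ and $\mathcal N(0,I_k)$. This tends to zero with $\alpha$, uniformly in $r\le\bar r$, which proves continuity.

\textbf{The prior.} Identify a strategy with the law of $(J,V,a)$ at $t=0$. These laws are exactly the probability measures on $\Jc_\beta(r)\times\R^k\times\mathcal O$ under which $V$ is standard Gaussian and independent of $J$. They form a convex, tight and weakly closed set, which is therefore weakly compact. The regret at $(t,y)$ equals
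\[
\E\Big[\lambda(a,y)\exp\big(\langle V,J^{1/2}t\rangle-\tfrac12t^\top Jt\big)\Big]-\lambda_0(t,y).
\]
This is a finite affine function of the law. It is lower semicontinuous because the integrand is nonnegative and, by assumption a), lower semicontinuous. If every finitely supported prior admitted a strategy of average regret at most $\epsilon$, then (M) would give $\Delta_\beta(r)\le\epsilon$. This proves the second claim. \hfill$\blacksquare$

\end{document}
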